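# Order Barriers and Optimal Rates for Finite Model Approximations and Quantized Q-Learning of Smooth MDPs with Unbounded Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a discounted Markov decision process (MDP) on $\mathbb R^n$ can be approximated by a model with $M$ states. We assume finitely many actions, a smooth transition density, smooth bounded costs, and a Lyapunov condition with enough moments. The design of the model may be random and may depend on the kernel, but not on the cost. Its error is the weighted uniform error of the Q-function it induces, in root mean square and for the worst cost.

For every fixed nondegenerate kernel, the best quantized model has error of order exactly $M^{-2/n}$. No choice of bins or weighting measures, and no further smoothness, improves this order. If the transition weights may be chosen freely, the best order is exactly $M^{-1/2-3/(2n)}$, again regardless of further smoothness.

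For positive densities, both orders are attained from one exploration trajectory in the limit of infinite data. Ordinary quantized Q-learning attains the first, under a bound on the logarithmic derivative of the density. A reweighted version on small random bins attains the second. These results cover smooth, stable, nondegenerate systems with additive Gaussian noise.

## 1. Introduction

A continuous MDP is commonly solved, or learned, through a finite one. Biçer, Kara and Yüksel [1] asked how the finite model should be designed when the state space is unbounded. They also compared planning, where the designer chooses the model, with learning, where the exploration policy dictates the weighting measures. For Lipschitz models with a Lyapunov function of degree $m$, they bounded the error by an $\ell_1$ quantization distortion and obtained the order $M^{-(1-1/m)/n}$ in both settings.

Minimizing an upper bound does not show how small the error can be, whether quantization is the best use of $M$ states, or whether learning loses anything. We answer these three questions for smooth models.

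### 1.1. Related Literature

First-order bounds for Lipschitz models go back at least to [2]. The order $M^{-1/n}$ on compact spaces, and its optimality for nonsmooth models, are studied in [3]. Convergence of quantized Q-learning is proved in [4]. Sample complexity is treated in [5], and diffusions in [6]. Our smoothness assumptions are stronger than those of [1, 3, 4].

Second-order accuracy is known for piecewise linear interpolation in concave problems [7]. It is also known for quantization-based integration, including some integrands with kinks in dimension one [8]. Improving a projection method by one further application of the operator is due to Sloan [9]. Our first lower bound covers soft aggregation [10] and averagers [11]. It is in the spirit of Korovkin's saturation theorem for positive operators [12], and it uses the loss of statistical information under quantization, as studied in [13].

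Finite models built from quadrature appear in [14]. Random grids give the order $M^{-1/2}$ [15]; see [16] on the dependence on dimension and [17] on weighted meshes. Our construction uses Haber's antithetic stratified sampling [18]. The exponent $1/2+3/(2n)$ is that of approximating zonoids in $\mathbb R^{n+1}$ by zonotopes [19, 20, 21], and Appendix D adapts the Radon transform argument of [22]. To our knowledge, neither barrier has been established for MDPs. The number of simulator calls, studied in [23, 24, 25], is a different resource from the number of states.

### 1.2. Model and Cost Criteria

The state space is $\mathbb X=\mathbb R^n$. The action set $\mathbb U$ is finite, with $|\mathbb U|\ge2$. The kernel is $\mathcal T(dy|x,u)=p(y|x,u)\,dy$, and we write $\mathcal Tf(x,u)=\int f(y)\mathcal T(dy|x,u)$. For a bounded cost $c$, a discount factor $\beta\in(0,1)$ and an admissible policy $\gamma$, let
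$$J_\beta(x,\gamma)=E_x^\gamma\sum_{t\ge0}\beta^tc(X_t,U_t),\qquad J_{avg}(x,\gamma)=\limsup_{N\to\infty}\frac1N E_x^\gamma\sum_{t<N}c(X_t,U_t).$$
Their infima over $\gamma$ are $J^*_\beta$ and $J^*_{avg}$.

Put $HQ=\mathcal T\big(\min_vQ(\cdot,v)\big)$. The optimal Q-function is the bounded solution of $Q^*=c+\beta HQ^*$, and $J_\beta^*=\min_uQ^*$. For a stationary policy let $Q^\gamma=c+\beta\mathcal TJ_\beta(\cdot,\gamma)$. Thus $(Q^\gamma-Q^*)(x,u)/\beta$ is the loss of $\gamma$ from the initial law $\mathcal T(\cdot|x,u)$.

Let $\mathcal C_k$ be the set of continuous functions on $\mathbb X\times\mathbb U$ whose weak $x$-derivatives of orders $0,\dots,k$ are bounded by one. We write $|x|$ for the Euclidean norm and $\langle x\rangle=1+|x|$. Constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ may depend on $n$, $k$, $\beta$, the kernel and the fixed design parameters. They never depend on $M$, the cost or the exploration policy.

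### 1.3. Contributions

Under the smoothness and drift assumptions of Section 2.2, and for designs that do not depend on the cost, we prove the following.

**(i)** An explicit quantizer has value error and policy loss $O(M^{-2/n})$, with no margin condition on the optimal actions (Theorem 2.1). Under minorization, the same holds for average cost (Theorem 2.6).

**(ii)** For every nondegenerate kernel, no quantizer and no weighting measures do better (Theorem 2.2).

**(iii)** Reweighted transitions attain the order $M^{-1/2-3/(2n)}$, and no finite model in the sense of Section 2.1 does better (Theorems 2.3 and 2.4). Accuracy $\varepsilon$ therefore takes order $\varepsilon^{-2n/(n+3)}$ states, against order $\varepsilon^{-n/2}$ bins.

**(iv)** Under the additional conditions of Section 3, both orders are attained by the limits of model-free Q-learning algorithms (Theorem 3.2).

## 2. Sharp Error Bounds on Finite Model Approximations

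### 2.1. Approximate Model Construction

Let $\lambda=(1+\beta)/2$. A *finite model with at most $M$ states* consists of probability measures $\nu_j$ on $\mathbb X$ and measurable functions $\hat{\mathcal T}(j|x,u)\ge0$, for at most $M$ indices $j$, such that $\beta\sum_j\hat{\mathcal T}(j|x,u)\le\lambda$. Its costs and transition weights are
$$C(j,u)=\nu_j\big(c(\cdot,u)\big),\qquad P(l|j,u)=\nu_j\big(\hat{\mathcal T}(l|\cdot,u)\big).$$
Its *table* is the unique solution of
$$\hat Q(j,u)=C(j,u)+\beta\sum_lP(l|j,u)\min_v\hat Q(l,v).\tag{2.1}$$
The rows of $P$ need not sum to one. In that case (2.1) describes an ordinary MDP with discount factor $\lambda$, transition probabilities $\beta P/\lambda$ and a cost-free absorbing state.

The model is *averaging* if $\hat{\mathcal T}(j|\cdot)=\mathcal T\varphi_j$ for Borel functions $\varphi_j\ge0$ with $\sum_j\varphi_j=1$. It is *quantized* if $\varphi_j=1_{B_j}$ for a partition into bins $B_j$ and $\nu_j(B_j)=1$. All models in [1] are quantized.

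The table induces a Q-function on the whole space:
$$\tilde Q(x,u)=c(x,u)+\beta\sum_j\hat{\mathcal T}(j|x,u)\min_v\hat Q(j,v).$$
This is the value obtained by appending $x$ to the model as an initial state, so it does not include the error of rounding that state. We have $\hat Q(j,u)=\nu_j(\tilde Q(\cdot,u))$, and hence
$$\tilde Q=c+\beta\hat H\tilde Q,\qquad \hat HQ(x,u):=\sum_j\hat{\mathcal T}(j|x,u)\min_v\nu_j\big(Q(\cdot,v)\big).\tag{2.2}$$

Fix a norm $\|\cdot\|$ on $\mathbb R^n$ and $m>1$. Put $V(x)=1+\|x\|^m$ and $\|Q\|_V=\sup_{x,u}|Q(x,u)|/V(x)$. The design $(\nu,\hat{\mathcal T})$ may be random and may depend on $\mathcal T$, but not on $c$. Its error is
$$\mathcal E_k=\sup_{c\in\mathcal C_k}\big(E\|\tilde Q-Q^*\|_V^2\big)^{1/2},$$
where the norm is assumed to be a measurable function of the design's randomness.

Both of our constructions use the following grid. For $z\in\mathbb Z^n$ let $E_z=z+[0,1)^n$. Fix $\kappa>1$ and $\eta\in(0,1]$, and set
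$$A_\kappa=2^n\sum_z\langle z\rangle^{-\kappa n},\qquad h=(3A_\kappa/M)^{1/n}.$$
We *retain* $E_z$ if $h\langle z\rangle^\kappa\le\eta$, and cut it into equal cubes of side $s_z=1/\lceil (h\langle z\rangle^\kappa)^{-1}\rceil$. This gives at most $A_\kappa h^{-n}=M/3$ *grid cubes*. Their union is denoted by $G$, and the center of a grid cube $B$ by $y_B$. By construction,
$$s_z\le h\langle z\rangle^\kappa\le\eta\ \text{ if $E_z$ is retained},\qquad 1\le\eta^{-1}h\langle z\rangle^\kappa\ \text{ otherwise}.\tag{2.3}$$

### 2.2. Quantized Models under the Discounted Cost Criterion

**Assumption 2.1.** There are $\alpha\in(0,1)$ and $b<\infty$ such that $\mathcal TV\le(1-\alpha)V+b$.

**Assumption 2.2.** For each $u$, the density $p$ is $C^3$ in $(x,y)$. Let $\bar p_z(x,u)$ be the supremum over $y\in E_z$ of the absolute values of its partial derivatives in $(x,y)$ of orders $0,\dots,3$. For some $L$ and all $(x,u)$,
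$$\sum_z\bar p_z(x,u)\le L,\qquad \sum_z\bar p_z(x,u)V(z)\le LV(x).$$

For $m>3$, the *graded quantizer* takes $\kappa=(m-1)/2$ and $\eta=1$. Its bins are the grid cubes and the overflow bin $G^c$.

We call its weighting measures *centered* if, on every grid cube $B\subset E_z$, the barycenter lies within $C_0s_z^2\langle z\rangle$ of $y_B$, for a fixed $C_0$. Point masses at the centers and uniform measures are examples. The measure on the overflow bin is unrestricted. Let $\hat\gamma$ be a policy that uses a minimizer of $\hat Q(j,\cdot)$ throughout $B_j$.

**Theorem 2.1.** *Let Assumptions 2.1 and 2.2 hold with $m>3$. For the graded quantizer with centered weights and every $c\in\mathcal C_2$,*
$$\|\tilde Q-Q^*\|_V+\|Q^{\hat\gamma}-Q^*\|_V\lesssim M^{-2/n}.$$
*If $B_j$ is a grid cube with center $y$, then $|\hat Q(j,u)-Q^*(y,u)|\lesssim M^{-2/n}V(y)$.*

*Proof.* See Appendix A. ∎

A prescribed $x_0\in G$ becomes a center after a translation of the grid, which changes only the constants. The theorem then bounds the error at $x_0$ considered in [1].

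For the lower bounds, fix an integer $k\ge2$.

**Assumption 2.3.**

(i) There is $L_k$ such that $\mathcal Tf/L_k\in\mathcal C_k$ for every Borel $f$ with $|f|\le1$.

(ii) There are pairs $(x_i,u_i)$, $0\le i\le n$, with densities $p_i=p(\cdot|x_i,u_i)$, such that $\sum_lp_l>0$. The map $\rho=(p_i/\sum_lp_l)_{i=0}^n$ has bounded derivatives up to order $k$, and its Jacobian has rank $n$ at some point.

For $k\le3$, part (i) follows from Assumption 2.2 and Fubini's theorem. Part (ii) is our nondegeneracy condition. It says that all $n$ directions of the next state carry information about the current state and action.

**Theorem 2.2 (First barrier).** *Let Assumptions 2.1, 2.2 and 2.3(i) hold.*

*(a) Under Assumption 2.3(ii), every averaging model with at most $M$ states has $\mathcal E_k\gtrsim M^{-2/n}$.*

*(b) For every possibly random Borel partition into at most $M$ bins, chosen independently of the cost,*
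$$\sup_{c\in\mathcal C_k}E\min_\gamma\|Q^\gamma-Q^*\|_V\gtrsim M^{-2/n},$$
*where the minimum is over deterministic stationary policies that are constant on each bin.*

*Proof.* See Appendix B. ∎

### 2.3. Optimal Finite Models under the Discounted Cost Criterion

To pass the first barrier, we drop the requirement $\sum_j\varphi_j=1$. Put
$$\sigma=\frac{n+3}2.$$
Assume $m>\sigma$, choose $\kappa\in(1,m/\sigma)$, and let $\eta$ be a sufficiently small constant. The *thinned model* is built as follows.

1. Cut each grid cube $B$ of side $s$ into equal subcubes, with $2\lceil s^{1-\sigma}\rceil$ along each edge.
2. Independently in each $B$, select one subcube uniformly at random, together with its mirror image through $y_B$. If a state $x_0\in G$ is prescribed, use instead the subcube containing $x_0$, and its mirror image, in that one grid cube.
3. Let the selected subcubes $S_j$ be the bins. For $S_j\subset B$, set
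$$w_j=\frac{\operatorname{vol}B}{2\operatorname{vol}S_j},\qquad\hat{\mathcal T}(j|x,u)=w_j\,\mathcal T(S_j|x,u).$$
4. Let $\nu_j$ be any probability measure on $S_j$. It may depend on the whole selection.

**Theorem 2.3.** *Let Assumptions 2.1 and 2.2 hold with $m>\sigma$.*

*(a) The thinned model is a finite model with at most $M$ states, and*
$$\mathcal E_2\lesssim M^{-1/2-3/(2n)}.$$
*For $c\in\mathcal C_2$ and all $y\in S_j$,*
$$|\hat Q(j,u)-Q^*(y,u)|\lesssim\big(\|\tilde Q-Q^*\|_V+M^{-1/2-3/(2n)}\big)V(y).\tag{2.4}$$

*(b) If Assumption 2.3(i) also holds and $\epsilon>\frac\sigma{2m}+\frac\sigma{2k}$, then some deterministic thinned model has $\mathcal E_k\lesssim M^{-1/2-3/(2n)+\epsilon}$.*

*Proof.* See Appendix C. ∎

The next obstruction comes from the kinks that minimization over actions creates.

**Theorem 2.4 (Second barrier).** *Under Assumptions 2.1, 2.2 and 2.3(i), every finite model with at most $M$ states has $\mathcal E_k\gtrsim M^{-1/2-3/(2n)}$.*

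*Proof.* See Appendix D. ∎

Since $\mathcal C_k\subset\mathcal C_2$, the four theorems give the exact orders.

**Corollary 2.5.** *Let $k\ge2$, and let Assumptions 2.1–2.3 hold with $m>\max\{3,\sigma\}$. Over models with at most $M$ states,*
$$\inf_{\text{quantized}}\mathcal E_k\asymp\inf_{\text{averaging}}\mathcal E_k\asymp M^{-2/n},\qquad\inf_{\text{all}}\mathcal E_k\asymp M^{-1/2-3/(2n)}.$$
*In particular, quantization is order-optimal if and only if $n=1$.*

**Example 2.1.** Let $X_{t+1}=F(X_t,U_t)+W_t$, with i.i.d. nondegenerate Gaussian noise. Suppose that:

- $F(\cdot,u)$ has bounded derivatives of every positive order;
- $\|F(x,u)\|\le a\|x\|+a'$ for some $a<1$;
- the range of $F$ lies in no affine hyperplane.

Minkowski's inequality gives Assumption 2.1 for every $m$. Each derivative of $p$ is bounded by a polynomial in $|y-F(x,u)|$ times $p$, which gives Assumptions 2.2 and 2.3(i). Choose the points $F(x_i,u_i)$ affinely independent. Then $\rho$ is a softmax of affine functions and has rank $n$, which gives Assumption 2.3(ii). Corollary 2.5 therefore holds for every $k\ge2$.

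### 2.4. Error Bounds for the Average Cost Criterion

**Theorem 2.6.** *In the setting of Theorem 2.1, suppose that $\mathcal T(\cdot|x,u)\ge\mu$ for a nonzero positive measure $\mu$ and all $(x,u)$. Let $\hat g$ be the optimal average cost of the quantized model, and let $\hat\gamma$ attain the minimum in its average cost optimality equation. For all $c\in\mathcal C_2$ and all $x$,*
$$|\hat g-J^*_{avg}(x)|+\big(J_{avg}(x,\hat\gamma)-J^*_{avg}(x)\big)\lesssim M^{-2/n}.$$

*Proof.* See Appendix E. ∎

## 3. Quantizer Design for Quantized and Reweighted Q-Learning

### 3.1. The Algorithm and its Convergence

Take finitely many disjoint Borel sets $S_j$ of positive volume, and weights $w_j\ge0$ with $\beta\sum_jw_j\mathcal T(S_j|x,u)\le\lambda$. Suppose that $X_t\in S_j$ and $U_t=u$, and that this is the $N$th such visit. Update only the entry $(j,u)$:
$$Q_{t+1}(j,u)=\frac{N}{N+1}Q_t(j,u)+\frac1{N+1}\Big[c(X_t,u)+\beta\sum_lw_l1_{S_l}(X_{t+1})\min_vQ_t(l,v)\Big].\tag{3.1}$$
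If $X_t$ lies in no bin, nothing is updated. For a partition with $w_j=1$, this is the quantized Q-learning of [1, 4].

**Assumption 3.1.** The density $p$ is strictly positive. The exploration policy is stationary and does not depend on the cost. On each bin, its action probabilities are constant and positive.

**Theorem 3.1.** *Under Assumptions 2.1, 2.2 and 3.1, the exploration chain has a unique invariant law $\pi$. For every bounded cost and every initial condition, (3.1) converges almost surely to the table of the finite model with $\nu_j=\pi(\cdot|S_j)$ and $\hat{\mathcal T}(j|\cdot)=w_j\mathcal T(S_j|\cdot)$.*

*Proof.* See Appendix F. The case of a partition with $w_j=1$ is due to [4]. ∎

### 3.2. Error Analysis

The learner does not choose $\nu_j$. The following condition makes the exploration weights centered automatically.

**Assumption 3.2.** With $L$ enlarged if necessary, $|\nabla_yp|\le Lp\sqrt{1+\log(L/p)}$.

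This holds in Example 2.1, and whenever $\nabla_y\log p$ is bounded.

**Theorem 3.2.** *Let Assumptions 2.1, 2.2 and 3.1 hold.*

*(a) If $m>3$ and Assumption 3.2 holds, the limit of ordinary quantized Q-learning on the graded quantizer satisfies all conclusions of Theorem 2.1.*

*(b) If $m>\sigma$, the limit of (3.1) with the bins and weights of the thinned model satisfies Theorem 2.3(a).*

*The constants are uniform over the exploration policies allowed by Assumption 3.1.*

*Proof.* See Appendix F. ∎

**Remark 3.1.** Evaluating $\tilde Q$ requires the kernel. The table, and the policy $\hat\gamma$ in part (a), do not. In particular, (2.4) gives a model-free estimate of $J_\beta^*(x_0)$ whose limiting root mean square error is $O(M^{-1/2-3/(2n)}V(x_0))$.

## 4. Concluding Remarks

For the smooth models considered here, the weighting measures imposed by exploration cost nothing in order of accuracy. Quantized models are limited to $M^{-2/n}$ because they average over a partition of unity. Reweighting removes that limit, and minimization over actions then imposes $M^{-1/2-3/(2n)}$.

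Our results concern model size. They do not bound the number of samples, and the thinned bins are visited rarely. The constants depend on the dimension. The lower bounds concern the uniform error of cost-independent designs, and we do not claim that the moment thresholds are optimal. The exact order for deterministic finite models at fixed $k$ remains open.

## Appendix A. Proof of Theorem 2.1

We start with two lemmas that are also used later. The first says that a minimum of smooth functions is affine to second order on an average cube.

**Lemma A.1.** *Let $Q\in\mathcal C_2$ and $J=\min_vQ(\cdot,v)$. Cut $E_z$ into equal cubes $B$ of side $s\le1$. There are affine functions $\ell_B$ with $\ell_B(y_B)=J(y_B)$ and $|\nabla\ell_B|\lesssim1$, and numbers $\omega_B\ge\max\{s^2,\sup_{\bar B}|J-\ell_B|\}$, such that*
$$\sum_Bs^n\omega_B\lesssim s^2,\qquad\sum_B(s^n\omega_B)^2\lesssim s^{n+3}.$$

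*Proof.* The function $\Psi(y)=\frac n2|y-z|^2-J(y)$ is a maximum of convex functions, so it is convex. It is $O(1)$-Lipschitz within distance $n$ of $E_z$. Let $\psi_B$ be a supporting affine function of $\Psi$ at $y_B$.

The cube $\bar B$ lies in the convex hull of the points $y_B\pm nse_i$. On $\bar B$, the nonnegative convex function $\Psi-\psi_B$ is therefore at most the sum of its values at these points. That sum equals
$$d_B=\sum_{i=1}^n\big[\Psi(y_B+nse_i)+\Psi(y_B-nse_i)-2\Psi(y_B)\big]\lesssim s.$$
Sum the $i$th bracket along a row of cubes parallel to $e_i$. It telescopes to at most $2n$ increments of the form $\Psi(y+nse_i)-\Psi(y)$, each of size $O(s)$. There are $s^{1-n}$ rows in each direction, so $\sum_Bd_B\lesssim s^{2-n}$.

Let $\ell_B$ be the tangent of the quadratic at $y_B$ minus $\psi_B$, and put $\omega_B=d_B+n^2s^2$. The first estimate follows. The second follows from the first and $\omega_B\lesssim s$. ∎

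**Lemma A.2.** *Let $K$ be a nonnegative kernel from $\mathbb X\times\mathbb U$ to $\mathbb X$ with $K1\le\lambda$ and $KV\le\lambda V+b$. If $e$ is bounded and $|e|\le K(\max_v|e(\cdot,v)|)+\delta V$, then $\|e\|_V\lesssim\delta$.*

*Proof.* The weight $W=V+2b/(1-\lambda)$ is comparable to $V$ and satisfies $KW\le\frac{1+\lambda}2W$. Hence $\|e\|_W\le\frac{1+\lambda}2\|e\|_W+\delta$. ∎

**Step 1: One-step error.** Take $Q\in\mathcal C_2$ and $J=\min_vQ$. Let $\gamma_Q$ minimize $\nu_j(Q(\cdot,v))$ on each bin, and put $A_Q(y)=Q(y,\gamma_Q(y))-J(y)\ge0$. We claim that
$$|(\hat H-H)Q|+\mathcal TA_Q\lesssim h^2V.\tag{A.1}$$

Fix $(x,u)$ and write $p=p(\cdot|x,u)$. Consider a grid cube $B\subset E_z$ with side $s$ and weighting measure $\nu_B$. Taylor's formula and centering give
$$\nu_B(Q(\cdot,v))=Q(y_B,v)+O(s^2\langle z\rangle).\tag{A.2}$$
Consequently $\min_v\nu_B(Q(\cdot,v))=J(y_B)+O(s^2\langle z\rangle)$ and $A_Q(y_B)\lesssim s^2\langle z\rangle$. Since $\ell_B-\ell_B(y_B)$ has integral zero over $B$,
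$$\int_Bp\,(J-J(y_B))=\int_Bp\,(J-\ell_B)+\int_B(p-p(y_B))(\ell_B-\ell_B(y_B))=O(\bar p_zs^n\omega_B).$$

Let $a$ be the action of $\gamma_Q$ on $B$. For $y\in B$ put $y'=2y_B-y$. Because $Q(y',a)\ge J(y')$,
$$A_Q(y)\le Q(y,a)+Q(y',a)-J(y)-J(y')\le2A_Q(y_B)+O(s^2)+2\omega_B.$$

By Lemma A.1, a retained $E_z$ contributes $O(\bar p_zs_z^2\langle z\rangle)$ to each term on the left of (A.1). Any other $E_z$ contributes $O(\bar p_z)$, since $Q$ is bounded. By (2.3) and $2\kappa+1=m$, both contributions are $O(h^2\bar p_zV(z))$. Assumption 2.2 now gives (A.1).

**Step 2: Values.** The function $\tilde Q$ is $c$ plus $\beta\mathcal T$ applied to a function bounded by $1/(1-\beta)$. It therefore belongs to a fixed multiple of $\mathcal C_2$, and (A.1) applies to it by positive homogeneity. With $r=(\hat H-H)\tilde Q$, equation (2.2) gives
$$\tilde Q-Q^*=\beta(H\tilde Q-HQ^*)+\beta r.$$
Lemma A.2 with $K=\beta\mathcal T$ yields $\|\tilde Q-Q^*\|_V\lesssim h^2$. Applying (A.2) to $\tilde Q$ gives the statement about the table.

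**Step 3: Policies.** We may take $\gamma_{\tilde Q}=\hat\gamma$. Then
$$\tilde Q=c+\beta\mathcal T\big[\tilde Q(\cdot,\hat\gamma(\cdot))\big]+\beta(r-\mathcal TA_{\tilde Q}).$$
The function $Q^{\hat\gamma}$ solves the same equation without the last term. By (A.1) and Lemma A.2, $\|Q^{\hat\gamma}-\tilde Q\|_V\lesssim h^2$. Since $h\asymp M^{-1/n}$, the theorem follows. ∎

## Appendix B. Proof of Theorem 2.2

We first show that accurate values force an accurate one-step operator.

**Lemma B.1.** *Let Assumptions 2.1, 2.2 and 2.3(i) hold. For any finite model and any $\delta>\mathcal E_k$, there is an event $\Omega$ of probability at least $3/4$ such that*
$$E\big[1_\Omega\|(\hat H-H)Q\|_V^2\big]\lesssim\delta^2\qquad\text{for every }Q\in\mathcal C_k.$$

*Proof.* Errors are positively homogeneous in the cost, so we may use costs in any fixed multiple of $\mathcal C_k$.

Put $V_0=(1+|x|^2)^{m/2}$ and $g=\delta V_0/(1+\delta V_0)$, so that $g\asymp\min\{\delta V,1\}$. The function $g$ is the logistic function of $\log\delta+\log V_0$. Its derivatives of each order are thus bounded uniformly in $\delta$.

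Use $g$ as an action-independent cost. The drift condition gives $Q_g^*\lesssim\delta V$. By Chebyshev's inequality, $\|\tilde Q_g-Q^*_g\|_V\lesssim\delta$ on an event $\Omega$ of probability at least $3/4$. Since $\tilde Q_g\ge g\ge0$, we also have $\tilde Q_g\ge\beta\hat Hg$. Hence
$$\hat Hg=\sum_j\hat{\mathcal T}(j|\cdot)\nu_j(g)\lesssim\delta V\quad\text{on }\Omega.\tag{B.1}$$

Given $Q\in\mathcal C_k$, take $c=Q-\beta HQ$. By Assumption 2.3(i), this cost lies in a fixed multiple of $\mathcal C_k$. Its optimal Q-function is $Q$. The error $e=\tilde Q_c-Q$ satisfies
$$e=\beta(\hat H\tilde Q_c-\hat HQ)+\beta(\hat H-H)Q.$$
Also $|e|\lesssim\min\{1,\|e\|_VV\}\lesssim(1+\|e\|_V/\delta)g$. By (B.1), the first term on the right is $O((\delta+\|e\|_V)V)$ on $\Omega$. Thus $\|(\hat H-H)Q\|_V\lesssim\delta+\|e\|_V$ on $\Omega$. Square and take expectations. ∎

**Step 1: A volume bound.** If a map $\rho$ is bi-Lipschitz on a cube $D$, then for any points $a_1,\dots,a_M$,
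$$\int_D\min_j|\rho(y)-a_j|^2dy\gtrsim M^{-2/n}.\tag{B.2}$$
Indeed, each set $\{y\in D:|\rho(y)-a_j|\le t\}$ has diameter $O(t)$. When $t$ is a small multiple of $M^{-1/n}$, these sets cover at most half of $D$.

**Step 2: Part (a).** Fix a realization of the model, and take $\rho$ from Assumption 2.3(ii). Draw $X$ with density $(n+1)^{-1}\sum_ip_i$. Then draw $j$ with probability $\varphi_j(X)$, and draw $Y$ from $\nu_j$. For every bounded action-independent $f$,
$$E\big[\rho_i(X)(f(Y)-f(X))\big]=\frac1{n+1}(\hat H-H)f(x_i,u_i).$$
Choose $f_i=|\rho|^2-2\rho_i$. These functions lie in a fixed multiple of $\mathcal C_k$. Since $\sum_i\rho_i=1$,
$$\sum_i\rho_i(X)\big(f_i(Y)-f_i(X)\big)=|\rho(Y)-\rho(X)|^2.$$
It follows that
$$\frac1{n+1}\sum_i(\hat H-H)f_i(x_i,u_i)=E|\rho(Y)-\rho(X)|^2\ge E\min_j|\rho(X)-\nu_j(\rho)|^2\gtrsim M^{-2/n}.$$
The first inequality is Jensen's, conditional on $(X,j)$. The second is (B.2), on a small cube around a point where $\rho$ has rank $n$.

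This holds for every realization. Multiply by $1_\Omega$, average over the design, and apply Lemma B.1. We obtain $\delta\gtrsim M^{-2/n}$ for every $\delta>\mathcal E_k$.

**Step 3: Test functions with a kink.** Fix a pair $(\bar x,\bar u)$ and a closed cube $D$ on which $p(\cdot|\bar x,\bar u)$ is bounded away from zero. Choose a smooth function $0\le\chi\le1$ that equals one on $D$ and is supported in a ball $\{|y|\le R\}$. Fix an action $v_1$. For $|\theta|=1$ and $|t|\le R+1$, define
$$Q_{\theta,t}(y,v_1)=\chi(y)(t-\theta\cdot y),\qquad Q_{\theta,t}(y,v)=0\quad(v\ne v_1).\tag{B.3}$$
This is the optimal Q-function for the cost $Q_{\theta,t}-\beta HQ_{\theta,t}$. Both functions lie in a fixed multiple of $\mathcal C_k$.

**Step 4: Part (b).** Take $\theta=e_i$. For every stationary policy,
$$Q^\gamma-Q^*\ge\beta\mathcal T\big[Q^*(\cdot,\gamma(\cdot))-J^*_\beta\big].$$
On $D$, the bracket equals $(t-y_i)^+$ where $\gamma=v_1$, and $(y_i-t)^+$ elsewhere. Let $Z^j$ be uniform on $B_j\cap D$, omitting sets of volume zero. If $\gamma$ is constant on the bins, then
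$$\|Q^\gamma-Q^*\|_V\gtrsim\sum_j\operatorname{vol}(B_j\cap D)\min\big\{E(Z_i^j-t)^+,E(t-Z_i^j)^+\big\}.$$
Integrate over $t$ in the $i$th side of $D$. Splitting the integral at $EZ^j_i$ shows that the minimum integrates to $\frac12\operatorname{Var}(Z^j_i)$. After summing over $i$, the right side is at least $\frac12\int_D\min_j|y-EZ^j|^2dy$, which is $\gtrsim M^{-2/n}$ by (B.2).

Now average over the partition. Some fixed pair $(i,t)$ attains the claimed bound. ∎

## Appendix C. Proof of Theorem 2.3

**Step 1: Stability.** Each grid cube has an even number of subcubes along each edge, so its two selected subcubes are distinct. There are at most $2M/3$ bins.

On a grid cube $B\subset E_z$, the oscillations of $p$ and $V$ are $O(\eta\bar p_z)$ and $O(\eta V(z))$. Hence, for a constant $C_1$ that does not depend on $\eta$,
$$\sum_j\hat{\mathcal T}(j|\cdot)\le\sum_B\operatorname{vol}(B)\sup_Bp\le1+C_1\eta,$$
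$$\sum_j\hat{\mathcal T}(j|\cdot)\nu_j(V)\le\sum_B\operatorname{vol}(B)\sup_Bp\,\sup_BV\le(1+C_1\eta)V+b.$$
Choose $\eta$ with $\beta(1+C_1\eta)\le\lambda$. Every realization is then a finite model. Lemma A.2 with $K=\beta\sum_j\hat{\mathcal T}(j|\cdot)\nu_j$ gives
$$\|\tilde Q-Q^*\|_V\lesssim\|(\hat H-H)Q^*\|_V.\tag{C.1}$$

**Step 2: Reduction to a random sum.** Fix a nonrandom $Q\in\mathcal C_2$ and let $J=\min_vQ$. Define $\xi_Q=\sum_B\xi_B$, where
$$\xi_B(x,u)=\sum_{S_j\subset B}w_j\int_{S_j}p(y|x,u)J(y)\,dy-\int_Bp(y|x,u)J(y)\,dy.$$
Hölder's inequality and Assumption 2.2 give
$$\sum_z\bar p_z(x,u)\langle z\rangle^{\kappa\sigma}\lesssim\langle x\rangle^{\kappa\sigma}.\tag{C.2}$$
A bin $S_j\subset E_z$ has side at most $s_z^\sigma$. Thus $\min_v\nu_j(Q(\cdot,v))=J(y)+O(s_z^\sigma)$ for $y\in S_j$. An unretained $E_z$ contributes $O(\bar p_z)$ to $HQ$. By (2.3) and (C.2),
$$\|(\hat H-H)Q-\xi_Q\|_V\lesssim h^\sigma,\tag{C.3}$$
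uniformly in $Q$, the selection and the measures $\nu_j$.

**Step 3: Fluctuations at one state.** Each subcube of a randomized grid cube is selected with probability $1/w_j$. The $\xi_B$ are therefore independent and have mean zero, except for at most one deterministic term. The same holds for their $x$-derivatives.

By reflection symmetry, the rule $f\mapsto\sum_{S_j\subset B}w_j\int_{S_j}f$ integrates affine functions over $B$ exactly.

Let $\phi$ be $p(\cdot|x,u)$ or one of its first $x$-derivatives. On $B\subset E_z$, the function $\phi$ is within $O(\bar p_zs_z^2)$ of its tangent at $y_B$, and $J$ is within $\omega_B$ of $\ell_B$. The product of these two affine functions is within $O(\bar p_zs_z^2)$ of an affine function. So $\phi J$ is within $O(\bar p_z\omega_B)$ of an affine function, and
$$|\xi_B|+|\nabla_x\xi_B|\lesssim\bar p_zs_z^n\omega_B.$$
Hoeffding's inequality, Lemma A.1 and (C.2) give, for all $q\ge2$,
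$$\|\xi_Q(x,u)\|_{L^q}+\|\nabla_x\xi_Q(x,u)\|_{L^q}\lesssim\sqrt q\Big(\sum_{z\text{ retained}}\bar p_z^{\,2}s_z^{2\sigma}\Big)^{1/2}\lesssim\sqrt q\,h^\sigma\langle x\rangle^{\kappa\sigma}.$$
Here $L^q$ refers to the random selection. The deterministic term is bounded by the same square root.

**Step 4: Uniformity in the state.** Fix $q_0>\max\{2,n,n/(m-\kappa\sigma)\}$. Morrey's inequality on each unit cube gives
$$\|\xi_Q\|_V^{q_0}\lesssim\sum_u\int\big(|\xi_Q|^{q_0}+|\nabla_x\xi_Q|^{q_0}\big)V^{-q_0}dx.$$
The function $(\langle x\rangle^{\kappa\sigma}/V)^{q_0}$ is integrable. Minkowski's integral inequality and Step 3 therefore yield
$$\big(E\|\xi_Q\|_V^q\big)^{1/q}\lesssim\sqrt q\,h^\sigma\qquad(q\ge q_0).\tag{C.4}$$

For $c\in\mathcal C_2$, the function $Q^*$ is nonrandom and lies in a fixed multiple of $\mathcal C_2$. Equations (C.1), (C.3) and (C.4) give
$$\mathcal E_2\lesssim h^\sigma\asymp M^{-1/2-3/(2n)}.$$
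Finally, (2.4) follows from $\hat Q(j,u)=\nu_j(\tilde Q(\cdot,u))$, the Lipschitz continuity of $Q^*$, and $s_z^\sigma\lesssim h^\sigma V(z)$.

**Step 5: Part (b).** There are $O(M^{1/\kappa})$ retained unit cubes. On a unit cube, the logarithm of the uniform $t$-covering number of $\mathcal C_k$ is $O(t^{-n/k})$ [26]. So there is an $h^\sigma$-net $\mathcal N\subset\mathcal C_k$ for the uniform norm on $G$, with $\log|\mathcal N|\lesssim M^{1/\kappa+\sigma/k}$.

Step 1 gives $\|\xi_Q-\xi_{Q'}\|_V\lesssim\sup_{G\times\mathbb U}|Q-Q'|$. Applying (C.4) with $q=\max\{q_0,\log|\mathcal N|\}$, we obtain
$$E\sup_{Q\in\mathcal C_k}\|\xi_Q\|_V\lesssim h^\sigma M^{1/(2\kappa)+\sigma/(2k)}.$$
Some selection satisfies this bound. By Assumption 2.3(i), $Q^*$ lies in a fixed multiple of $\mathcal C_k$ whenever $c\in\mathcal C_k$. Take $\kappa$ close enough to $m/\sigma$, and use (C.1) and (C.3). ∎

## Appendix D. Proof of Theorem 2.4

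**Step 1: Reduction to ridge functions.** Use $\bar x,\bar u,D,\chi,R$ and the functions (B.3). Fix a realization of the model. Let $a_j$ be the barycenter of the measure $\chi\nu_j$, with $a_j=0$ if that measure vanishes. Then $|a_j|\le R$, and
$$\min_v\nu_j(Q_{\theta,t}(\cdot,v))=-\nu_j(\chi)(\theta\cdot a_j-t)^+.$$
Consequently,
$$\Gamma(\theta,t):=(\hat H-H)Q_{\theta,t}(\bar x,\bar u)=\int(\theta\cdot y-t)^+\Lambda(dy),$$
where
$$\Lambda(dy)=\chi(y)p(y|\bar x,\bar u)\,dy-\sum_j\hat{\mathcal T}(j|\bar x,\bar u)\,\nu_j(\chi)\,\delta_{a_j}(dy).$$

**Step 2: A function that the model misses.** Cut $D$ into $N^n$ equal cubes, with $N=\lceil(2M)^{1/n}\rceil$. At least half of them have no $a_j$ in their interior. In the interior of each such cube, place a rescaled copy of a fixed nonnegative smooth bump of height one. Let $f$ be the sum of these bumps. Then
$$\int f\,d\Lambda\gtrsim1,\qquad\|f\|_{W^{\sigma,2}}\lesssim N^\sigma.\tag{D.1}$$
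The Sobolev bound holds at integer orders by scaling and disjointness of the supports. It holds at order $\sigma$ by interpolation.

**Step 3: Decomposition into ridge functions.** Fourier inversion in polar coordinates gives
$$f(y)=\int_{S^{n-1}}f_\theta(\theta\cdot y)\,d\theta,\qquad f_\theta(s)=(2\pi)^{-n}\int_0^\infty\hat f(r\theta)r^{n-1}e^{irs}dr,$$
with counting measure on $S^0$ when $n=1$. By Plancherel's theorem in one variable,
$$\int\|f_\theta\|^2_{W^{2,2}(\mathbb R)}d\theta\lesssim\int_{\mathbb R^n}|\hat f(\omega)|^2|\omega|^{n-1}(1+|\omega|^2)^2d\omega\lesssim\|f\|^2_{W^{\sigma,2}}.$$

Let $\zeta$ be a smooth function that equals one on $[-R,R]$ and is supported in $(-R-1,R+1)$. For $|s|\le R$,
$$f_\theta(s)=\int(\zeta f_\theta)''(t)\,(s-t)^+dt.$$
Since $\Lambda$ is supported in $\{|y|\le R\}$, (D.1) and the Cauchy–Schwarz inequality give
$$1\lesssim\Big|\iint(\zeta f_\theta)''(t)\,\Gamma(\theta,t)\,dt\,d\theta\Big|\lesssim N^\sigma\Big(\iint_{|t|\le R+1}\Gamma^2\,dt\,d\theta\Big)^{1/2}.$$

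**Step 4: Conclusion.** Every realization thus has $\iint\Gamma^2\gtrsim M^{-2\sigma/n}$. For $\delta>\mathcal E_k$, Lemma B.1 gives $E[1_\Omega\Gamma(\theta,t)^2]\lesssim\delta^2$, uniformly in $(\theta,t)$. Integrating yields $\delta\gtrsim M^{-\sigma/n}$. ∎

## Appendix E. Proof of Theorem 2.6

The quantized model satisfies $P(l|j,u)\ge\mu(B_l)$. The equation
$$\hat v(j)=\min_u\Big\{C(j,u)+\sum_l\big(P(l|j,u)-\mu(B_l)\big)\hat v(l)\Big\}$$
is the fixed point equation of a contraction, and its solution has $|\hat v|\le1/\mu(\mathbb X)$. It is the average cost optimality equation, with $\hat g=\sum_l\mu(B_l)\hat v(l)$.

Put $Q=c-\hat g+\sum_l\mathcal T(B_l|\cdot)\hat v(l)$. This function lies in a fixed multiple of $\mathcal C_2$. It satisfies $\hat g+Q=c+\hat HQ$, and we may take $\gamma_Q=\hat\gamma$. By (A.1),
$$\hat g+Q=c+HQ+O(h^2V)=c+\mathcal T\big[Q(\cdot,\hat\gamma(\cdot))\big]+O(h^2V).$$

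Under every policy, $\limsup_NN^{-1}\sum_{t<N}EV(X_t)\le b/\alpha$. Sum the first identity along a trajectory of an arbitrary policy $\gamma$, using $\min_vQ(X_{t+1},v)\le Q(X_{t+1},U_{t+1})$. This gives $J_{avg}(x,\gamma)\ge\hat g-O(h^2)$. Summing the second identity under $\hat\gamma$ gives $J_{avg}(x,\hat\gamma)\le\hat g+O(h^2)$. ∎

## Appendix F. Proofs of Theorems 3.1 and 3.2

**Step 1: Ergodicity.** Since $p$ is positive and continuous, the exploration chain is Lebesgue-irreducible and compact sets are small. With the drift condition, this gives positive Harris recurrence, the bound $\pi(V)\le b/\alpha$, and the law of large numbers from every initial state [27, Chapters 11, 14 and 17]. The martingale law of large numbers extends the last property to bounded functions of $(X_t,U_t,X_{t+1})$. Each pair $(j,u)$ is visited with positive frequency.

**Step 2: Convergence.** Let $I_t$ be the set of visits to $(j,u)$ before time $t$. By (3.1), $(|I_t|+1)Q_t(j,u)$ equals $Q_0(j,u)$ plus the sum of the bracketed targets over $I_t$. If each iterate in these targets is replaced by $\hat Q$, their average converges to $\hat Q(j,u)$, by Step 1 and (2.1).

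Write $\Delta_t=\max_{j,u}|Q_t(j,u)-\hat Q(j,u)|$ and $w=\sum_lw_l1_{S_l}$. Almost surely,
$$|Q_t(j,u)-\hat Q(j,u)|\le o(1)+\frac1{|I_t|+1}\sum_{\tau\in I_t}\beta w(X_{\tau+1})\Delta_\tau.$$
The average of $\beta w(X_{\tau+1})$ over $I_t$ converges to a number at most $\lambda$. For large $t$, we therefore have $\Delta_t\le1+\frac{1+\lambda}2\max_{\tau<t}\Delta_\tau$, so $(\Delta_t)$ is bounded. The displayed inequality then gives $\limsup\Delta_t\le\lambda\limsup\Delta_t$. Hence $\Delta_t\to0$, which proves Theorem 3.1.

Theorem 3.2(b) follows, because Theorem 2.3(a) allows arbitrary measures on the bins.

**Step 3: The invariant density.** The density of $\pi$, also written $\pi$, is a mixture of the densities $p(\cdot|x,u)$. Thus $0<\pi\le L$. The function $t\mapsto t\sqrt{1+\log(L/t)}$ is concave on $(0,L]$. Assumption 3.2 and Jensen's inequality give
$$|\nabla\log\pi|\le L\Phi,\qquad\Phi:=\sqrt{1+\log(L/\pi)}.$$
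It follows that $|\nabla\Phi|\le L/2$.

Since $\pi(V)\le b/\alpha$, a fixed ball carries at least half of the mass of $\pi$. So $\Phi\lesssim1$ at some point of that ball, and therefore
$$|\nabla\log\pi(y)|\lesssim\langle y\rangle.$$
For Gaussian mixtures, a bound of this kind appears in [28].

**Step 4: The exploration weights are centered.** For positive numbers, $|a-a'|\le\frac12(a+a')|\log a-\log a'|$. On a grid cube $B\subset E_z$, with $y'=2y_B-y$, we obtain
$$\Big|\int_B(y-y_B)\pi(y)\,dy\Big|=\frac12\Big|\int_B(y-y_B)\big(\pi(y)-\pi(y')\big)dy\Big|\lesssim s_z^2\langle z\rangle\,\pi(B).$$
Thus $\pi(\cdot|B)$ is centered, with a constant independent of the exploration policy. Theorems 2.1 and 3.1 now give Theorem 3.2(a). ∎

## References

[1] O. Biçer, A. D. Kara, S. Yüksel. Quantizer design for finite model approximations, model learning, and quantized Q-learning for MDPs with unbounded spaces. arXiv:2510.04355, 2025.

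[2] C.-S. Chow, J. N. Tsitsiklis. An optimal one-way multigrid algorithm for discrete-time stochastic control. *IEEE Trans. Automat. Control* 36, 1991.

[3] N. Saldi, S. Yüksel, T. Linder. On the asymptotic optimality of finite approximations to Markov decision processes with Borel spaces. *Math. Oper. Res.* 42, 2017.

[4] A. D. Kara, N. Saldi, S. Yüksel. Q-learning for MDPs with general spaces: convergence and near optimality via quantization under weak continuity. *J. Mach. Learn. Res.* 24, 2023.

[5] Y. Zhou, Y. Song, S. Yüksel. Robustness to model approximation, model learning from data, and sample complexity in Wasserstein regular MDPs. arXiv:2410.14116.

[6] E. Bayraktar, A. D. Kara, S. Pradhan, S. Yüksel. Reinforcement learning for discounted and ergodic control of diffusion processes. arXiv:2603.13155, 2026.

[7] M. S. Santos, J. Vigo-Aguiar. Analysis of a numerical dynamic programming algorithm applied to economic models. *Econometrica* 66, 1998.

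[8] V. Lemaire, T. Montes, G. Pagès. New weak error bounds and expansions for optimal quantization. *J. Comput. Appl. Math.* 371, 2020.

[9] I. H. Sloan. Improvement by iteration for compact operator equations. *Math. Comp.* 30, 1976.

[10] S. Singh, T. Jaakkola, M. I. Jordan. Reinforcement learning with soft state aggregation. *NIPS* 7, 1995.

[11] G. J. Gordon. Stable function approximation in dynamic programming. *ICML*, 1995.

[12] P. P. Korovkin. *Linear Operators and Approximation Theory.* Hindustan Publishing, 1960.

[13] H. V. Poor. Fine quantization in signal detection and estimation. *IEEE Trans. Inform. Theory* 34, 1988.

[14] G. Tauchen, R. Hussey. Quadrature-based methods for obtaining approximate solutions to nonlinear asset pricing models. *Econometrica* 59, 1991.

[15] J. Rust. Using randomization to break the curse of dimensionality. *Econometrica* 65, 1997.

[16] R. L. Bray. A comment on "Using randomization to break the curse of dimensionality". *Econometrica* 90, 2022.

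[17] D. Belomestny, J. Schoenmakers, V. Zorina. Weighted mesh algorithms for general Markov decision processes: convergence and tractability. *J. Complexity* 88, 2025.

[18] S. Haber. A modified Monte-Carlo quadrature II. *Math. Comp.* 21, 1967.

[19] J. Bourgain, J. Lindenstrauss, V. Milman. Approximation of zonoids by zonotopes. *Acta Math.* 162, 1989.

[20] J. Bourgain, J. Lindenstrauss. Distribution of points on spheres and approximation by zonotopes. *Israel J. Math.* 64, 1988.

[21] J. Matoušek. Improved upper bounds for approximation by zonotopes. *Acta Math.* 177, 1996.

[22] T. Mao, J. W. Siegel, J. Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996, 2024.

[23] C. Beck, A. Jentzen, K. Kleinberg, T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. *Appl. Math. Optim.* 91, 2025.

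[24] *The cost of solving a discounted Bellman equation at one state.* arXiv:2612.24076, 2026.

[25] *When does noise make optimal planning easier?* arXiv:2612.32437, 2026.

[26] A. N. Kolmogorov, V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14, 1959.

[27] S. P. Meyn, R. L. Tweedie. *Markov Chains and Stochastic Stability.* Springer, 1993.

[28] Y. Polyanskiy, Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inform. Theory* 62, 2016.
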